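\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs,times}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill\rule{0.5em}{0.5em}\medskip}
\newcommand{\runin}[1]{\par\vspace{6mm}\refstepcounter{section}{\bfseries\thesection. #1.}}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\law}{\xrightarrow{\mathcal L}}

\begin{document}

\begin{center}
{\bf A SHORT PROOF OF THE LIMIT THEOREMS FOR THE MAXIMUM\\
LIKELIHOOD ESTIMATORS OF DRIFT FRACTIONAL BROWNIAN MOTION}%
\renewcommand{\thefootnote}{}%
\footnote{{\sl AMS subject classifications:} Primary 62M09; secondary
60G22, 62F12.\newline {\sl Keywords and phrases:} fractional Brownian
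motion, maximum likelihood, strong consistency, central limit theorem,
recursive residuals.}

\vspace{2mm}
{\sl Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Hu, Xiao and Zhang proved that the maximum likelihood estimators of the
drift and variance of a discretely observed fractional Brownian motion
are strongly consistent and asymptotically normal. We derive all their
theorems from one covariance identity. It shows that $N$ times the
variance estimator is, path by path, a partial sum of a single sequence
of independent and identically distributed random variables. The
classical strong law and central limit theorem then apply directly.
\end{abstract}

\runin{Introduction}
A linear trend perturbed by a fractional Brownian motion is a basic
model for data with long memory. It is written
\begin{equation}
Y_t=\mu t+\sigma B^H_t,\qquad t\ge0, \label{model}
\end{equation}
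where $\mu\in\mathbb R$ and $\sigma\ne0$ are unknown, $H\in(0,1)$ is
known, and $B^H$ is the centered Gaussian process with
\[
\EE(B^H_sB^H_t)=\tfrac12\big(s^{2H}+t^{2H}-|t-s|^{2H}\big).
\]
The data are the values of $Y$ at $t_k=kh$, $1\le k\le N$, with $h>0$
fixed and $N\ge2$.

Hu, Xiao and Zhang \cite{hxz} showed that the maximum likelihood
estimators $\hat\mu_N$ and $\hat\sigma_N^2$ converge in mean square and
almost surely. Their main theorem is
\[
\sqrt{N/2}\,(\hat\sigma^2_N-\sigma^2)\law\cN(0,\sigma^4).
\]
They obtain it by Malliavin calculus, and for consistency they use
Gerschgorin's theorem and hypercontractivity. Luo \cite{luo} carried the
Malliavin approach over to other Gaussian processes. Mishura, Ralchenko
and Shklyar \cite[Theorem 1]{mrs} give the strong consistency of the
drift estimator for any nondegenerate Gaussian noise of variance
$o(t^2)$.

The simplest earlier approach that we know is that of the Gaussian
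linear model. Al-Harby, Mliki and Al-Ohali \cite[Section 3]{ama} work it
out for sub-fractional noises, and it applies equally to \eqref{model}.
For each $N$ one multiplies the data by the inverse square root of the
covariance matrix, identifies a projection of rank $N-1$, and invokes
Cochran's theorem to get $N\hat\sigma_N^2/\sigma^2\sim\chi^2_{N-1}$. This
rests on two diagonalizations, one of the covariance and one of the
projection. Both change with $N$, so the strong law does not apply and
almost sure convergence needs its own argument. The variance of the drift
estimator is bounded separately, by estimating the entries of the
covariance matrix \cite[Section 4.1]{ama}.

We replace the two diagonalizations by one Gram--Schmidt process, the
same for all $N$. The point is that the error $\hat\mu_N-\mu$ has the
same covariance with each of the slopes $B^H_{t_k}/t_k$, $k\le N$. Taking
$k=N$ bounds its variance. Taking differences in $k$ exhibits
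$N\hat\sigma_N^2$ as a random walk. We need no matrix square root, no
theorem on quadratic forms, no tail bound for $\hat\sigma_N^2$ and no
estimate of off-diagonal covariances. All $H\in(0,1)$ are treated
together.

The device comes from classical regression theory. For independent
observations it is Helmert's transformation. The variables $\xi_k$ below
are the recursive residuals of Brown, Durbin and Evans \cite{bde},
extended to dependent errors in \cite{ms}. The orthogonality of the least
squares estimator to linear statistics of mean zero, and the expansion of
the residual sum of squares in an orthonormal basis of these statistics,
are developed in \cite{sj}. Our contribution is to reduce the results of
\cite{hxz} to this device, with a direct proof that quotes none of these
works.

We use three textbook facts. Uncorrelated jointly Gaussian variables are
independent. If $S_n$ is the $n$th partial sum of an i.i.d.\ sequence of
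mean $m$ and variance $v\in(0,\infty)$, then $S_n/n\to m$ almost surely
(the strong law), and $(S_n-nm)/\sqrt{nv}\law\cN(0,1)$ (the central limit
theorem).

To fix notation, let $\bt$, $\bY$ and $\bB$ be the column vectors with
entries $t_k$, $Y_{t_k}$ and $B^H_{t_k}$, $1\le k\le N$, so that
$\bY=\mu\bt+\sigma\bB$. A prime denotes the transpose. The matrix
$\Gamma=\EE(\bB\bB')$ is positive definite.%
\setcounter{footnote}{0}%
\footnote{This standard fact is presupposed by the definition of the
estimators. Here is a proof. By scaling,
$|x|^{2H}=c\int_0^\infty(1-\cos xu)\,u^{-1-2H}du$ with $c>0$. Hence
$a'\Gamma a=\frac c2\int_0^\infty
\big|\sum_k a_k(e^{ikhu}-1)\big|^2u^{-1-2H}du$ for $a\in\mathbb R^N$. If
this is zero, the polynomial $\sum_ka_k(z^k-1)$ vanishes on the unit
circle, so $a=0$.}
With $\kappa_N=\bt'\Gamma^{-1}\bt>0$, the estimators of \cite{hxz} are
\begin{equation}
\hat\mu_N=\frac{\bt'\Gamma^{-1}\bY}{\kappa_N},\qquad
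\hat\sigma_N^2=\frac1N\Big(\bY'\Gamma^{-1}\bY
-\frac{(\bt'\Gamma^{-1}\bY)^2}{\kappa_N}\Big). \label{mle}
\end{equation}
Put $\eta_N=\kappa_N^{-1/2}\,\bt'\Gamma^{-1}\bB$. When
$\bY=\mu\bt+\sigma\bB$ is inserted in \eqref{mle}, the terms of
$\hat\sigma_N^2$ that contain $\mu$ cancel, and we are left with
\begin{equation}
\hat\mu_N-\mu=\sigma\kappa_N^{-1/2}\eta_N,\qquad
\hat\sigma_N^2=\frac{\sigma^2}{N}\big(\bB'\Gamma^{-1}\bB-\eta_N^2\big).
\label{err}
\end{equation}

Section 2 contains the random walk representation and the consistency
theorems, Section 3 the central limit theorem, and Section 4 an
illustration. Each theorem below contains the theorem with the same
number in \cite{hxz}.

\runin{Consistency}
Let $U_k=B^H_{t_k}/t_k$. Since $\EE(\bB\bB')=\Gamma$, we have
$\EE(\bB\eta_N)=\kappa_N^{-1/2}\bt$ and $\EE\eta_N^2=1$. In other words,
$\eta_N$ is standard normal and
\begin{equation}
\EE(U_k\eta_N)=\kappa_N^{-1/2}\qquad\text{for every }k=1,\dots,N.
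\label{key}
\end{equation}
We apply this identity first to the drift.

\begin{theorem}\label{t:mu}
The estimator $\hat\mu_N$ is Gaussian with mean $\mu$, and
\[
\var\hat\mu_N=\sigma^2/\kappa_N\le\sigma^2(Nh)^{2H-2}.
\]
Hence $\hat\mu_N\to\mu$ in mean square and in probability.
\end{theorem}

\begin{proof}
The law of $\hat\mu_N$ is read from \eqref{err}. By \eqref{key} with
$k=N$ and the Cauchy--Schwarz inequality,
$\kappa_N^{-1}\le\EE U_N^2=(Nh)^{2H-2}$.
\end{proof}

For the variance, consider the differences
\[
U_2-U_1,\quad U_3-U_2,\quad U_4-U_3,\quad\dots
\]
They are linearly independent in $L^2(\Omega)$, because the $B^H_{t_k}$
are and each difference involves a new one. Let $\xi_1,\xi_2,\dots$ be
their Gram--Schmidt orthonormalization, so that $\xi_k$ is a linear
combination of the first $k$ differences. The $\xi_k$ are centered,
jointly Gaussian and orthonormal. They are therefore independent standard
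normal variables. Their definition does not involve $N$.

\begin{theorem}\label{t:sigma}
For all $N\ge2$,
\begin{equation}
\hat\sigma_N^2=\frac{\sigma^2}{N}\big(\xi_1^2+\dots+\xi_{N-1}^2\big),
\label{walk}
\end{equation}
and $\hat\sigma_N^2$ is independent of $\hat\mu_N$. In particular,
\[
\EE\hat\sigma_N^2=\frac{N-1}{N}\,\sigma^2,\qquad
\var\hat\sigma_N^2=\frac{2(N-1)}{N^2}\,\sigma^4\to0 .
\]
\end{theorem}

\begin{proof}
By \eqref{key}, $\eta_N$ is orthogonal to $U_{k+1}-U_k$ for $k<N$, and so
to $\xi_1,\dots,\xi_{N-1}$. Thus the Gaussian vector
$\bZ=(\xi_1,\dots,\xi_{N-1},\eta_N)'$ has covariance matrix $I$. By
construction $\bZ=A\bB$ for a deterministic $N\times N$ matrix $A$, so
$A\Gamma A'=I$. Hence $A$ is invertible, $\Gamma^{-1}=A'A$, and
\[
\bB'\Gamma^{-1}\bB=\bZ'\bZ=\xi_1^2+\dots+\xi_{N-1}^2+\eta_N^2 .
\]
Now \eqref{err} gives \eqref{walk}. The remaining assertions hold because
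the entries of $\bZ$ are independent, $\EE\xi_k^2=1$ and
$\var\xi_k^2=2$.
\end{proof}

Almost sure convergence follows from these two theorems.

\begin{theorem}\label{t:as}
As $N\to\infty$, $\hat\mu_N\to\mu$ and $\hat\sigma_N^2\to\sigma^2$ almost
surely.
\end{theorem}

\begin{proof}
For $\hat\sigma_N^2$, apply the strong law to \eqref{walk}. For
$\hat\mu_N$, choose $p>1/(1-H)$. By Theorem \ref{t:mu},
\[
\EE\sum_{N\ge2}|\hat\mu_N-\mu|^p
\le|\sigma|^p\,\EE|\xi_1|^p\sum_{N\ge2}(Nh)^{-p(1-H)}<\infty .
\]
So the series on the left converges almost surely, and its terms tend to
zero.
\end{proof}

\runin{Asymptotics}
By \eqref{err}, $\sqrt{\kappa_N}\,(\hat\mu_N-\mu)=\sigma\eta_N$ has the
law $\cN(0,\sigma^2)$ for every $N$. We come to the main theorem of
\cite{hxz}, for which only \eqref{walk} is needed.

\begin{theorem}\label{t:clt}
For every $H\in(0,1)$ and $h>0$,
\[
\sqrt{\frac N2}\,\big(\hat\sigma_N^2-\sigma^2\big)\law\cN(0,\sigma^4)
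\qquad\text{as }N\to\infty .
\]
\end{theorem}

\begin{proof}
By \eqref{walk}, the left side equals
\[
\sigma^2\sqrt{\frac{N-1}{N}}\;T_N-\frac{\sigma^2}{\sqrt{2N}},
\qquad\text{where}\quad
T_N=\frac{1}{\sqrt{2(N-1)}}\sum_{k=1}^{N-1}(\xi_k^2-1).
\]
The $\xi_k^2$ are i.i.d.\ with mean $1$ and variance $2$, so
$T_N\law\cN(0,1)$. The deterministic factor tends to $\sigma^2$ and the
deterministic shift tends to $0$.
\end{proof}

Since $\hat\mu_N$ and $\hat\sigma_N^2$ are independent, the two
normalized errors converge jointly to independent normal variables.
Formula \eqref{walk} also gives statements about the whole sequence of
estimators, which the chi-square law at each $N$ does not determine. For
example, the Hartman--Wintner theorem \cite{hw} says, in the notation of
Section 1, that $\limsup_n(S_n-nm)/\sqrt{2vn\log\log n}=1$ almost surely.
With $m=1$ and $v=2$ it yields
\[
\limsup_{N\to\infty}\sqrt{\frac{N}{\log\log N}}\,
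\big(\hat\sigma_N^2-\sigma^2\big)=2\sigma^2\qquad\text{almost surely.}
\]

\runin{Illustration}
Take $H=1/2$ and $h=1$. The increments $X_k=B^H_k-B^H_{k-1}$ are then
i.i.d., and $U_k$ is the mean $\bar X_k$ of the first $k$ of them. The
differences $U_{k+1}-U_k$ are already orthogonal, and
$\xi_k=\sqrt{k/(k+1)}\,(X_{k+1}-\bar X_k)$. Formula \eqref{walk} becomes
Helmert's identity
\[
\sum_{k=1}^N(X_k-\bar X_N)^2
=\sum_{k=1}^{N-1}\frac{k}{k+1}\,(X_{k+1}-\bar X_k)^2 .
\]
Here $\kappa_N=N$, so the bound in Theorem \ref{t:mu} is attained.

For other $H$, Theorems \ref{t:mu} and \ref{t:sigma} describe the
accuracy of the estimators without simulation. Table 1 evaluates their
formulas at the four Hurst parameters used in the experiments of
\cite{hxz}.

\begin{center}
TABLE 1\\
{\sl Moments of the estimators ($N=256$, $h=1$, $\sigma=1$, any $\mu$)}

\vspace{1mm}
\begin{tabular}{lcccc}
\toprule
 & $H=0.25$ & $H=0.45$ & $H=0.55$ & $H=0.75$\\
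\midrule
Std.\ dev.\ of $\hat\mu_N$, at most & 0.0157 & 0.0474 & 0.0825 & 0.2500\\
Mean of $\hat\sigma_N^2$            & 0.9961 & 0.9961 & 0.9961 & 0.9961\\
Std.\ dev.\ of $\hat\sigma_N^2$     & 0.0882 & 0.0882 & 0.0882 & 0.0882\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
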